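# Robust Generalized Method of Moments Without Gradient Bounds: The Exponential Cost of Deleted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Generalized Method of Moments (GMM) estimator of Rohatgi and Syrgkanis efficiently tolerates a constant fraction $\epsilon$ of corrupted samples, provided that both the sample moments and their gradients have bounded variance. Statistically, the first bound suffices. We show that the second cannot be dropped from an efficient estimator. For an affine, perfectly conditioned population moment with $d$ parameters and $d+1$ equations, deleting an $\epsilon$ fraction of the samples can force $\exp(\Omega(\epsilon d))$ evaluations of the moments. This exponent is optimal. The problem is NP-hard for explicitly given moments, and hard for statistical query algorithms in a grouped version of instrumental variables logistic regression. The hardness needs three features together: deletions, overidentification, and samples that depend on many directions of the parameter. If any one is absent, we give a polynomial-time estimator with dimension-free error $O(\sqrt\epsilon)$ and no assumption on the sample gradients.

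## 1 Introduction

Many econometric models identify a parameter $w^*\in\mathbb R^d$ through $p\ge d$ moment conditions
$$m(w^*)=0,\qquad m(w)=\mathbb E\,g(X,w).$$
GMM [Han82] estimates $w^*$ by making the sample average of $g$ small. Its classical theory needs the *population* moment $m$ to be smooth, but lets the individual functions $g(X_i,\cdot)$ be steep or discontinuous [PP89]. Simulated moments and instrumental variables (IV) quantile regression both rely on this freedom.

**Robust GMM.** Rohatgi and Syrgkanis [RS21] gave an efficient estimator with dimension-free error $O(\sqrt\epsilon)$ when an adversary replaces an $\epsilon$ fraction of the samples. It filters twice, once on the moments and once on their gradients, so it assumes bounded variance for both. In IV regression, they obtain the gradient bound from hypercontractivity of the covariates and instruments.

There are two reasons to hope that the gradient bound can be removed. Exhaustive search over $w$, combined with robust mean estimation, attains error $O(\sqrt\epsilon)$ without it. Also, when $g$ is the gradient of a convex loss, the Sever algorithm [DKK+19] is efficient without it. We ask whether the same is possible for general moment conditions.

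**Our contribution.** Let $s^2$ bound the second moment of $g$ in every direction, let $\lambda$ be the strength of identification, and scale the parameter so that $\|w^*\|\le1$. Exhaustive search has error $O(s\sqrt\epsilon/\lambda)$. We prove three lower bounds for reaching even error $1/2$. In each, $p=d+1$ and the adversary only deletes samples.

1. Every algorithm needs $\exp(\Omega(d\epsilon s^2/\lambda^2))$ evaluations of the moments (Theorem 4.2), and the exponent is tight (Theorem 5.2). For fixed $s/\lambda$, polynomially many evaluations therefore tolerate a fraction $\Theta(\log d/d)$ and no more. Hölder continuity in mean square, with any exponent below one, still leaves an exponential lower bound (Corollary 4.3).
2. If the moments are given as programs, the problem is NP-hard under randomized reductions, already for $\epsilon=d^{-1/8}/4$ (Theorem 4.4).
3. For IV logistic regression with outcomes summed over groups, no statistical query algorithm has complexity $f(\text{group size})\cdot\operatorname{poly}(d)$, for any function $f$ and any constant $\epsilon>0$ (Theorem 6.2).

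We also show that each feature of these examples is needed. Error $O(s\sqrt\epsilon/\lambda)$ is attainable in polynomial time, with no gradient bound, in each of the following cases.

| Restriction | Tolerated $\epsilon$ | Result |
|---|---|---|
| Outliers are inserted, but nothing is deleted | $c\lambda^2/s^2$ | Theorem 5.4 |
| Each sample is an instrument times a bounded function of $k$ linear indices | $c\lambda^4/(s^4k^2)$ | Theorem 5.5 |
| The model is just-identified, $p=d$ | $c\lambda^2/s^2$ | Theorem 5.6 |

Thus deleting samples is exponentially more costly than inserting them, and a single surplus moment condition changes the complexity from polynomial to exponential. Both separations are unconditional. The second row gives robust IV logistic and quantile regression with no moment assumption on the covariates (Corollary 6.1).

**Techniques and relation to [RS21].** Robust mean estimation evaluates $m(w)$ to accuracy $O(s\sqrt\epsilon)$ at any chosen point. The second filter of [RS21] supplies a descent direction as well. Our examples hide that direction. We rotate one column of the Jacobian into the surplus coordinate, and let a rare type of sample carry all evidence of the rotation inside a thin slab. Once the rare type is deleted, the moments inside the slab are those of a fixed affine map with no root.

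The slab argument comes from lower bounds for approximately convex optimization [SV15, RL16]. Passing from oracles to NP-hardness by list decoding is an idea of Dobzinski and Vondrák [DV12]. The statistical query bound uses the moment matching method of [DKS17]. Our task is to realize these obstructions inside a valid moment model with bounded variance and a well-conditioned, nearly constant Jacobian.

Two of our algorithms replace the second filter by smoothing in parameter space. Isotropic smoothing loses a factor $\sqrt d$. We show that the error of any smoothing is controlled by a matrix that the algorithm can compute. We then choose a sequence of smoothing covariances, by Blackwell's approachability rule [Bla56], so that these matrices have a small average.

**Further related work.** Zhang and Singer [ZS26] robustify GMM by reweighting per-sample gradients, again under stability conditions on those gradients. Computation with nonsmooth moments and uncorrupted data is studied in [Zhu18, For23]. Lower bounds for linear algebra without the transpose [DEM26, HHT26] concern exact matrix-vector products, of which $d$ always suffice.

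Insertions have been separated from more general corruption in several other problems:

- by a factor $\sqrt{\log(1/\epsilon)}$ in the error of efficient Gaussian mean estimation [DKS17, DKK+18];
- in the statistical learnability of distribution classes [BBKL23];
- in the noise rates tolerated by efficient PAC learners, under a cryptographic assumption [BHMS25].

Statistical query lower bounds for Gaussian estimation with missing samples appear in [VPHK26]. We know of no earlier lower bound on the role of the gradient assumption in robust GMM.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $B_r$ for the centered ball of radius $r$ in $\mathbb R^d$, and $\mathbb E_S$ for the average over $i\in S$. For symmetric matrices, $\langle M,\Gamma\rangle=\operatorname{tr}(M\Gamma)$, and $M_+$ is the positive part of $M$. The logistic function is $G(x)=1/(1+e^{-x})$. The letters $c,C$ denote positive absolute constants. All functions are measurable. Our algorithms use real arithmetic, including eigendecompositions.

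**Definition 2.1.** A *query* at $w$ returns $g_1(w),\dots,g_n(w)$. In lower bounds it also returns all derivatives that exist at $w$.

**Definition 2.2.** A *statistical query* of tolerance $\tau$ to a distribution $P$ is a function $\phi$ with values in $[-1,1]$. The answer is any number within $\tau$ of $\mathbb E_P\phi$.

**Fact 2.3** (Robust mean estimation [SCV18, DK23]). Let $\epsilon\le c$. Suppose that, among $n$ given vectors, some subset of size at least $(1-\epsilon)n$ has covariance at most $s^2I$. A deterministic polynomial-time algorithm, given $s$ and $\epsilon$, finds the mean of that subset to within $Cs\sqrt\epsilon$.

**Outline.** Section 3 states the model. Section 4 gives the hard example, and Section 5 gives the algorithms that delimit it. Section 6 treats IV regression. Proofs are in the appendices.

## 3 Robust GMM Model

As in [RS21], we state a deterministic condition on the data that the algorithm receives. The algorithm knows $\epsilon$, $\lambda$ and $s$.

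**Assumption 3.1.** For the moments $g_1,\dots,g_n:B_2\to\mathbb R^p$ there exist a set $I_{\rm good}\subseteq[n]$ of size at least $(1-\epsilon)n$, a matrix $A$, a $C^1$ map $m:B_2\to\mathbb R^p$, and a root $w^*\in B_1$ of $m$, such that the following hold for all $w\in B_2$.

- **Strong identifiability.** $\sigma_{\min}(A)\ge\lambda$.
- **Stable population gradient.** $\|\nabla m(w)-A\|\le\lambda/100$.
- **Bounded-variance moments.** $\mathbb E_{I_{\rm good}}\langle u,g_i(w)\rangle^2\le s^2$ for all unit vectors $u$.
- **Small bias.** $\|\mathbb E_{I_{\rm good}}g_i(w)-m(w)\|\le\zeta$, where $\zeta\le2s\sqrt\epsilon$.

The bias $\zeta$ distinguishes the two kinds of corruption. For a clean sample it is the sampling error, and inserting outliers leaves it unchanged. Deleting an $\epsilon$ fraction replaces $s$ by $s'=s/\sqrt{1-\epsilon}$ and, by Cauchy–Schwarz, adds at most $s'\sqrt\epsilon$ to $\zeta$. Strong contamination does both.

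The assumption suffices for estimation if computation is ignored (proof in Appendix A).

**Lemma 3.2.** Suppose that Assumption 3.1 holds and $s\sqrt\epsilon\le c\lambda$. Put $\eta=C_0s\sqrt\epsilon$ for a suitable absolute constant $C_0\geq1$. Then:

- $\|A\|\le s$.
- One query at $w$ yields, in polynomial time, a vector $h(w)$ with $\|h(w)-m(w)\|\le\eta$.
- If $\|h(w)\|\le20\eta$, then $\|w-w^*\|\le22\eta/\lambda$. Every sufficiently fine net of $B_1$ contains such a point.

**Remark 3.3.** In the October 2021 version of [RS21], Assumption 3.1 bounds variances only at $w^*$ and asks only the *mean* gradient to be Lipschitz. The proof of their Lemma 3.2 uses the Lipschitz bound in mean square. Some such strengthening is necessary, as the following example shows.

Take $d=p=1$ and $f(w)=-\sin(\pi w)/\pi$. Let the data be $(1-2\epsilon)n$ copies of $f$ and $\epsilon n$ copies of each of
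$$f_\pm(w)=f(w)+\tfrac{1-\epsilon}{\epsilon}\big(w\mp1-f(w)\big).$$
The copies of $f$ and $f_\pm$ average to $w\mp1$, and each has value $0$ and derivative $1$ at $\pm1$. So the literal assumption holds for both $w^*=1$ and $w^*=-1$, with $\lambda=L=1$, $L_g=0$ and any $\sigma>0$ in their notation.

We therefore read their theorem as assuming bounded gradient variance throughout the ball. Both of their applications verify this.

## 4 The Lower Bound

By rescaling the moments we may take $\lambda=1$. Fix a unit vector $\theta\in\mathbb R^d$ and write $t=\langle\theta,w\rangle$. Define
$$b_\theta=\binom{-\theta}{1},\qquad A_\theta=\binom{I_d}{0}+b_\theta\theta^T,\qquad m_\theta(w)=A_\theta(w-\theta)=\binom{w}{-1}+t\,b_\theta .$$
The matrix $A_\theta$ fixes $\theta^\perp$ and sends $\theta$ to the last coordinate vector, so it is an isometry. The root of $m_\theta$ is $\theta$.

For a width $\beta>0$, let $\psi$ be the odd function with $\psi'(t)=\min\{1,(2-|t|/\beta)_+\}$. It is $1$-Lipschitz, is bounded by $2\beta$, and equals $t$ on $[-\beta,\beta]$. Take $\epsilon n$ to be an integer. The clean sample consists of $(1-\epsilon)n$ *common* moments and $\epsilon n$ *rare* moments:
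$$g^{\rm com}(w)=m_\theta(w)-\psi(t)\,b_\theta,\qquad g^{\rm rare}(w)=m_\theta(w)+\tfrac{1-\epsilon}{\epsilon}\,\psi(t)\,b_\theta .$$
The adversary deletes the rare moments, or equivalently replaces them by common ones. What remains satisfies
$$g^{\rm com}(w)=\binom{w}{-1}\qquad\text{whenever }|\langle\theta,w\rangle|\le\beta.\tag{1}$$

The results of this section are proved in Appendix B.

**Lemma 4.1.** Let $s\ge5$, $s\sqrt\epsilon\le1$ and $\beta\le s\sqrt\epsilon/4$. The clean sample satisfies Assumption 3.1 with $m=m_\theta$, $\lambda=1$ and $\zeta=0$. After the deletion it satisfies the assumption with $\zeta\le s\sqrt\epsilon$. In both cases every sample belongs to $I_{\rm good}$.

**Theorem 4.2.** In the setting of Lemma 4.1, let $\beta=s\sqrt\epsilon/4$ and let $\theta$ be uniformly random. A randomized algorithm that makes $Q$ queries after the deletion outputs a point within $1/2$ of $w^*$ with probability at most
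$$2(Q+1)\exp(-d\epsilon s^2/128).$$

A gradient bound makes the moments Lipschitz in mean square. Asymptotic theory for nonsmooth moments often assumes only Hölder continuity in mean square. No such relaxation restores efficiency.

**Corollary 4.3.** Let $\alpha\in[0,1)$, $s=5$ and $\epsilon\le1/25$. For a suitable $\beta$, the clean sample also satisfies
$$\mathbb E_{[n]}\langle u,g_i(w)-g_i(w')\rangle^2\le18\|w-w'\|^{2\alpha}$$
for all unit $u$ and all $w,w'\in B_2$. The success probability after deletion is at most $2(Q+1)\exp(-d\epsilon^{1/(1-\alpha)}/128)$.

The difficulty persists when the algorithm can read the code of the moments.

**Theorem 4.4.** Consider instances satisfying Assumption 3.1 with $p=d+1$, $\lambda=1$, $s=8$ and $\epsilon=d^{-1/8}/4$, whose moments are given as polynomial-time programs on rational inputs. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds a point within $1/2$ of $w^*$ with probability $2/3$.

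## 5 Matching Algorithms

Throughout this section, Assumption 3.1 holds and $s\sqrt\epsilon\le c\lambda$ for a sufficiently small $c$. An algorithm *succeeds* if, with probability at least $9/10$, it outputs $\hat w$ with $\|\hat w-w^*\|\le Cs\sqrt\epsilon/\lambda$. Polynomial time means $\operatorname{poly}(n,d,p,1/\epsilon)$, with queries at unit cost. Proofs are in Appendix C.

Call $\hat a$ a *slope estimate* for a unit vector $u\in\mathbb R^p$ if $\|\hat a-A^Tu\|\le\lambda/4$. Slope estimates can take the place of the second filter of [RS21].

**Lemma 5.1.** Given slope estimates for $O((s/\lambda)^2\log(1/\epsilon))$ adaptively chosen vectors, one can find $\hat w$ with $\|\hat w-w^*\|\le22\eta/\lambda$ in polynomial time.

Importance sampling produces slope estimates at a cost that matches Theorem 4.2. This bound concerns queries only, and we claim no corresponding running time.

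**Theorem 5.2.** Some algorithm succeeds with $\operatorname{poly}(d/\epsilon)\cdot\exp(Cd\epsilon s^2/\lambda^2)$ queries.

The next two algorithms smooth the moments with a covariance adapted to the data. Call a symmetric matrix $\Gamma$ *admissible* if $\operatorname{tr}\Gamma=1$ and $\Gamma\succeq I_d/(2d)$. Suppose that using $\Gamma$ produces an observable error matrix $M\succeq0$ with $\langle M,\Gamma\rangle\le\tau$. A single such matrix may have norm of order $\tau d$. The following procedure removes the factor $d$ by averaging.

> **Algorithm 1: Adaptive-Smoothing$(\tau)$**
>
> Set $S_0=0$ and $T=d^2$. For $j=1,\dots,T$:
> 1. Set $P_j=(S_{j-1})_+/\operatorname{tr}(S_{j-1})_+$, or $P_j=I_d/d$ if $(S_{j-1})_+=0$.
> 2. Use the admissible matrix $\Gamma_j=\frac12(P_j+I_d/d)$, and observe $M_j$.
> 3. Set $S_j=S_{j-1}+M_j-2\tau I_d$.

**Lemma 5.3.** If $M_j\succeq0$ and $\langle M_j,\Gamma_j\rangle\le\tau$ for all $j$, then $\frac1T\sum_jM_j\preceq6\tau I_d$.

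When nothing is deleted, every sample that could carry part of the slope is present in the data. This is what makes the error observable.

**Theorem 5.4** (Insertions). If $\zeta\le\lambda/(10\sqrt d)$, then a polynomial-time algorithm succeeds using only values of the moments.

In particular, the clean sample of Section 4 can be solved in polynomial time after any insertion of an $\epsilon$ fraction of outliers.

When each sample depends on few directions, the same procedure bounds the curvature of the smoothed moments on the whole ball. A slope can then no longer be hidden in a thin slab.

**Theorem 5.5** (Few indices). Suppose that every sample is given in the form
$$g_i(w)=g_i(0)+Z_i\,\rho_i(X_i^Tw),\qquad Z_i\in\mathbb R^p,\quad X_i\in\mathbb R^{d\times k},\quad\rho_i:\mathbb R^k\to[-1,1],$$
where $k\le d$ and $\mathbb E_{I_{\rm good}}Z_iZ_i^T\preceq s^2I_p$. If $\epsilon\le c\lambda^4/(s^4k^2)$, then a polynomial-time algorithm succeeds.

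Finally, the affine map in (1) is well conditioned but has no root. No square system has this property, and Broyden's secant update [Bro65] can exploit that fact.

**Theorem 5.6** (Just-identified models). If $p=d$, then a deterministic polynomial-time algorithm succeeds with $O(ds^2/\lambda^2+\log(1/\epsilon))$ queries.

## 6 Applications

The results of this section are proved in Appendix D.

**IV logistic and quantile regression.** With one index per sample, hypercontractivity is unnecessary.

**Corollary 6.1.** Let $g(w)=Z(Y-G(X^Tw))$ with $Y\in[0,1]$, or let $g(w)=Z(\mathbf 1[Y\le X^Tw]-q)$ with $q\in(0,1)$. Suppose that $\mathbb EZZ^T\preceq s^2I_p$. Suppose also that $m=\mathbb Eg$ has a root $w^*\in B_1$ and satisfies the first two conditions of Assumption 3.1.

If $\epsilon\le c\lambda^4/s^4$ and $n\ge Cp(d+\log p)/\epsilon$, then a polynomial-time algorithm has error $O(s\sqrt\epsilon/\lambda)$ with probability at least $0.8$, given $n$ independent samples under $\epsilon$-strong contamination.

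**Grouped IV logistic regression.** Now let a sample describe a group. Its members have covariates $X_0,\dots,X_k$ and known offsets $o_0,\dots,o_k$. They share an instrument $Z$, and only their total outcome is recorded:
$$Y=\sum_{j=0}^kG(X_j^Tw^*+o_j)+\xi,\qquad\mathbb E[\xi\mid Z]=0.$$
The moment is
$$g(w)=Z\,R(w),\qquad R(w)=\sum_{j=0}^kG(X_j^Tw+o_j)-Y.$$
With one member and no offset, this is the logistic model of [RS21].

**Theorem 6.2.** For every $\epsilon\in(0,1/2)$ and every integer $r\ge1$ there is a $k$ with the following property. For all large $d$, there are grouped IV logistic models $P_\theta$, indexed by unit vectors $\theta$, with $w^*=\theta$ and $p=d+1$, such that:

1. $\mathbb EZZ^T=I_p$. For all $w\in B_2$, we have $\mathbb E[R(w)^2\mid Z]\le400$ and $\|\nabla m(w)-\lambda A_\theta\|\le\lambda/100$, where $\lambda=1/80$.
2. With probability tending to one, $n=d^3$ independent samples satisfy Assumption 3.1 with $I_{\rm good}=[n]$, $s=21$ and $\zeta=o(d^{-1/2})$.
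3. There is an event $\mathcal E$ of probability $1-\epsilon/3$, determined by the offsets alone, with the following property. Any algorithm that finds $w^*$ to within $1/2$ with probability $2/3$, from statistical queries of tolerance $d^{-r/8}$ to $P_\theta(\cdot\mid\mathcal E)$, makes $\exp(\Omega(\sqrt d))$ queries.

For small $\epsilon$, part 2 shows that error $O(\sqrt\epsilon)$ is attainable from $d^3$ samples. This takes polynomial time under insertions, and exhaustive search achieves it under deletions. By part 3, deleting the groups outside $\mathcal E$ forces an efficient statistical query algorithm to use an arbitrarily high polynomial precision.

Theorem 5.5, applied with the instrument scaled by $k+1$, still handles deletions when $\epsilon$ is below an inverse polynomial in $k$. We do not determine the exact dependence on $k$.

The construction hides a few members with covariates near $K\theta$ among many Gaussian decoys, in such a way that the first $r$ moments are Gaussian. If the offset is large, the decoys barely affect the predicted outcome, so its variance stays bounded. Groups with a small offset contain no decoys. These are the groups that the adversary deletes.

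## A Omitted proofs from Section 3

**Proof of Lemma 3.2.** Integrating the gradient gives
$$\|m(w)-m(w')-A(w-w')\|\le\tfrac{\lambda}{100}\|w-w'\|\qquad(w,w'\in B_2).\tag{2}$$
Also $\|m(w)\|\le s+\zeta$. Apply (2) at the points $\pm2v$, where $v$ is a top right singular vector of $A$. This gives
$$3.96\|A\|\le2s+2\zeta\le2s+4c\|A\|,$$
so $\|A\|\le s$. In particular $\lambda\le s$ and $\epsilon\le c^2$.

Fact 2.3 and the bias bound give $h$. Finally, (2) implies
$$0.99\lambda\|w-w^*\|\le\|m(w)\|\le1.01s\|w-w^*\|,$$
which proves the last claim. ∎

## B Omitted proofs from Section 4

### B.1 Proof of Lemma 4.1

The clean mean is exactly $m_\theta$, and $\|m_\theta(w)\|=\|w-\theta\|\le3$ on $B_2$. The clean covariance is $\frac{1-\epsilon}{\epsilon}\psi(t)^2b_\theta b_\theta^T$, whose norm is at most $8\beta^2/\epsilon\le s^2/2$. So the second moment in any direction is at most $9+s^2/2\le s^2$.

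After the deletion, the bias is at most $2\sqrt2\beta\le s\sqrt\epsilon\le1$. Hence also $\|g^{\rm com}(w)\|\le4\le s$. ∎

### B.2 Proof of Theorem 4.2

Fix the algorithm's random bits and run it on copies of the map $w\mapsto(w,-1)$. This produces queries $w_1,\dots,w_Q\in B_2$ and an output $w_{Q+1}$, none of which depends on $\theta$. We may assume that $w_{Q+1}\in B_2$.

The spherical cap bound gives
$$\Pr[\,|\langle\theta,w_j\rangle|\ge\beta\,]\le2e^{-d\beta^2/8}\qquad\text{for each }j.$$
Suppose that none of these $Q+1$ events occurs. By (1), $g^{\rm com}$ agrees with the fixed map in a neighborhood of every query. The true run therefore has the same answers and the same output. That output satisfies $\|w_{Q+1}-\theta\|>1-\beta>1/2$. A union bound completes the proof. ∎

### B.3 Proof of Corollary 4.3

Take $4\beta=\epsilon^{1/(2-2\alpha)}\le\sqrt\epsilon$, and let $\Delta=\|w-w'\|\le4$. Splitting into mean and variance, the second moment of the increment is at most
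$$\Delta^2+\frac2\epsilon\min\{\Delta,4\beta\}^2\le16\Delta^{2\alpha}+\frac2\epsilon(4\beta)^{2-2\alpha}\Delta^{2\alpha}=18\Delta^{2\alpha}.$$
The proof of Theorem 4.2 applies with this $\beta$. ∎

### B.4 Proof of Theorem 4.4

We use two published results.

- If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula, then $\mathsf{NP}=\mathsf{RP}$ [VV86].
- Given $N$ points of $\mathbb F_q^2$, one can list in deterministic time $\operatorname{poly}(N,q)$ all polynomials of degree at most $v$ whose graphs contain more than $\sqrt{vN}$ of the points [GS99].

Let $\Phi$ be a formula in $v$ variables with unique satisfying assignment $x$. Let $b$ be the least power of two exceeding $64\sqrt v$. Put
$$q=b^8,\qquad d=q^2,\qquad\beta=1/b.$$
Then $\beta=s\sqrt\epsilon/4$ for the stated $s$ and $\epsilon$. Regard $x$ as the coefficient vector of a polynomial over $\mathbb F_q$. Let $\theta\in\mathbb R^{\mathbb F_q^2}$ be $q^{-1/2}$ times the indicator of its graph.

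We claim that $x$ can be found efficiently from $\Phi$ and any $w\in B_2$ with $|\langle\theta,w\rangle|\ge\beta$. Let $\mathcal P$ be the set of coordinates at which $w$ has magnitude at least $\beta/(2\sqrt q)$. Then $|\mathcal P|\le16q/\beta^2=16b^{10}$.

Coordinates outside $\mathcal P$ contribute at most $\beta/2$ to the inner product. If the graph meets $\mathcal P$ in $a$ points, Cauchy–Schwarz therefore gives $2\sqrt{a/q}\ge\beta/2$. Hence
$$a^2\ge b^{12}/256>16vb^{10}\ge v|\mathcal P|.$$
So list decoding produces $x$, and checking the candidates against $\Phi$ identifies it.

To evaluate $g^{\rm com}(w)$, run this decoder. If it finds $x$, use the defining formula, which has rational coefficients. Otherwise $|\langle\theta,w\rangle|<\beta$, and the value is $(w,-1)$ by (1). Thus $\Phi$ yields a polynomial-time program for $g^{\rm com}$. Copies of this program satisfy Assumption 3.1 by Lemma 4.1.

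Any $\hat w$ within $1/2$ of $\theta$ lies in $B_2$ and has $\langle\theta,\hat w\rangle\ge1/2\ge\beta$. Decoding it recovers $x$. ∎

## C Omitted proofs from Section 5

For a unit vector $u$, write $a=A^Tu$ and
$$\langle u,m(w)\rangle=\langle a,w\rangle+\ell(w),\qquad\|\nabla\ell\|\le\lambda/100\ \text{ on }B_2.\tag{3}$$
Each slope procedure below fails with probability at most $\delta$, at a cost polynomial in $1/\delta$. Since $s/\lambda\le\epsilon^{-1/2}$, Lemma 5.1 calls it $\operatorname{poly}(1/\epsilon)$ times. We use fresh randomness in each call, and take $\delta$ to be a small enough polynomial in $\epsilon$ for a union bound.

### C.1 Proof of Lemma 5.1

Start at $w=0$ and write $h=h(w)$. If $\|h\|\le20\eta$, stop; Lemma 3.2 then gives the error bound. Otherwise obtain a slope estimate $\hat a$ for $u=h/\|h\|$. Replace $w$ by the projection of $w-\frac{\|h\|}{4s^2}\hat a$ onto $B_1$.

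Let $\Delta=w-w^*$. By (2),
$$\|h-A\Delta\|\le\|h\|/20+\|A\Delta\|/100.$$
It follows that $\lambda\|\Delta\|\le\|A\Delta\|\le1.07\|h\|$ and $\|h-A\Delta\|\le0.07\|h\|$. Hence
$$\langle\hat a,\Delta\rangle\ge\langle u,A\Delta\rangle-\tfrac\lambda4\|\Delta\|\ge\tfrac12\|h\|.$$
Since $\|\hat a\|^2\le2s^2$, the new squared distance to $w^*$ is at most
$$\|\Delta\|^2-\frac{\|h\|^2}{8s^2}\le\Big(1-\frac{\lambda^2}{10s^2}\Big)\|\Delta\|^2.$$
The stopping rule holds once $\|\Delta\|\le\sqrt\epsilon$, which gives the stated number of iterations. ∎

### C.2 Proof of Theorem 5.2

Let $\Pi$ be the projection onto $B_2$, and put $f(w)=\langle u,h(\Pi w)\rangle$. Then $|f|\le2s$. Let $W\sim N(0,\sigma^2I_d)$ with $\sigma^{-2}=C(d+\log(1/\epsilon))$, so that $\mathbb E(\|W\|-1)_+\le\sqrt\epsilon$ by Gaussian concentration. Define
$$F(x)=\mathbb Ef(x+W),\qquad t=600\eta/\lambda\le1.$$

For $x\in B_1$, equation (3) shows that $F(x)$ is within $2\eta$ of $\langle a,x\rangle+\mathbb E\,\ell(\Pi(x+W))$. One $\eta$ accounts for the error of $h$. The other bounds the effect $\|a\|\sqrt\epsilon$ of the projection on the linear term. Since $\Pi$ is $1$-Lipschitz, every unit vector $v$ satisfies
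$$|F(tv)-F(0)-t\langle a,v\rangle|\le\lambda t/100+4\eta.$$

By a change of measure,
$$F(x)=\mathbb E\Big[f(W)\exp\Big(\frac{\langle x,W\rangle}{\sigma^2}-\frac{\|x\|^2}{2\sigma^2}\Big)\Big].$$
For $\|x\|\le t$, the integrand has second moment at most $4s^2e^{t^2/\sigma^2}$. The same queried values $f(W)$ serve for every $x$.

Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. By median-of-means and a union bound,
$$O\big(\epsilon^{-1}e^{t^2/\sigma^2}(d+\log(1/\delta))\big)$$
queries estimate $F$ to within $\eta$ on all of $\{0\}\cup t\mathcal N$. This determines $\langle a,v\rangle$ to within $\lambda/100+6\eta/t=\lambda/50$ for every $v\in\mathcal N$. Any $\hat a$ consistent with these estimates has $\|\hat a-a\|\le4\lambda/50$.

Finally, $e^{t^2/\sigma^2}\le\epsilon^{-C}e^{Cdt^2}$ and $t^2=O(\epsilon s^2/\lambda^2)$. Apply Lemma 5.1. ∎

### C.3 Proof of Lemma 5.3

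The hypothesis gives $\langle M_j,P_j\rangle\le2\tau$ and $\operatorname{tr}M_j\le2\tau d$. So $D_j=M_j-2\tau I_d$ satisfies
$$\langle D_j,(S_{j-1})_+\rangle\le0,\qquad\|D_j\|_F\le4\tau d.$$
The quantity $\|S_+\|_F$ is the distance from $S$ to the negative semidefinite cone. Therefore
$$\|(S_j)_+\|_F^2\le\|(S_{j-1})_++D_j\|_F^2\le\|(S_{j-1})_+\|_F^2+16\tau^2d^2.$$
Thus $S_T\preceq4\tau d\sqrt T\,I_d=4\tau T\,I_d$. Since $S_T=\sum_jM_j-2\tau TI_d$, the claim follows. ∎

### C.4 Proof of Theorem 5.4

Put $f_i=\langle u,g_i\rangle$ and $\bar f=\mathbb E_{I_{\rm good}}f_i$. We describe one round of Algorithm 1.

**Smoothed gradients.** Let $\Gamma$ be admissible, with eigenvalues $\gamma_l$ and orthonormal eigenvectors $e_l$. Define
$$W=\sum_l\sqrt{3\gamma_l}\,U_le_l,$$
where the $U_l$ are independent and uniform on $[-1,1]$. Then $W\in B_2$, $\mathbb EW=0$ and $\mathbb EWW^T=\Gamma$.

Integration by parts in $U_l$ gives
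$$\big\langle e_l,\Gamma^{-1}\mathbb E[W\ell(W)]\big\rangle=\mathbb E\big[\tfrac32(1-U_l^2)\,\partial_{e_l}\ell(W)\big].$$
Squaring and summing over $l$, we get $\|\Gamma^{-1}\mathbb E[W\ell(W)]\|\le1.5\lambda/100$.

The vector $\Gamma^{-1/2}W$ is isotropic. So for any function $e$ bounded by $\zeta$, we have $\|\Gamma^{-1}\mathbb E[We(W)]\|\le\sqrt{2d}\,\zeta\le0.15\lambda$. By (3),
$$\|\Gamma^{-1}\mathbb E[W\bar f(W)]-a\|\le0.17\lambda.$$

Query the moments at $N$ independent copies of $W$, and write $\hat{\mathbb E}$ for the average over these copies. For every $i\in[n]$, compute
$$v_i=\Gamma^{-1}\hat{\mathbb E}[Wf_i(W)],\qquad\sigma_i^2=\hat{\mathbb E}f_i(W)^2.$$
We have $|\bar f|\le s$ and $\|\Gamma^{-1}\|\le2d$. By Chebyshev's inequality, $N=\operatorname{poly}(d,1/\epsilon,1/\delta)$ therefore ensures that, with probability at least $1-\delta/d^2$,
$$\hat{\mathbb E}WW^T\preceq2\Gamma,\qquad\|\mathbb E_{I_{\rm good}}v_i-a\|\le\lambda/5.\tag{4}$$
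On this event,
$$v_i^T\Gamma v_i=\hat{\mathbb E}[\langle v_i,W\rangle f_i(W)]\le\sigma_i\sqrt{2v_i^T\Gamma v_i}.$$
So $v_i^T\Gamma v_i\le2\sigma_i^2$ for every $i$, including the outliers. Also $\mathbb E_{I_{\rm good}}\sigma_i^2\le s^2$.

**An observable error matrix.** Put $q=s^2/\epsilon$, and compute
$$\tilde a=\frac1n\sum_{i=1}^n\frac{q}{q+\sigma_i^2}\,v_i,\qquad M=\frac1n\sum_{i=1}^n\frac{v_iv_i^T}{q+\sigma_i^2}.$$
Treating outliers and good samples separately,
$$\langle M,\Gamma\rangle\le\frac2n\sum_i\frac{\sigma_i^2}{q+\sigma_i^2}\le2\Big(\epsilon+\frac{s^2}q\Big)=4\epsilon.$$

The error of the round is
$$E=\tilde a-\frac1n\sum_{i\in I_{\rm good}}v_i=\frac1n\sum_ic_iv_i,\qquad c_i=\frac q{q+\sigma_i^2}-\mathbf 1[i\in I_{\rm good}].$$
The quantity $c_i^2(q+\sigma_i^2)$ is at most $\sigma_i^2$ for a good sample and at most $q$ for an outlier. Its average over $[n]$ is thus at most $2s^2$. Cauchy–Schwarz now gives
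$$\langle E,x\rangle^2\le2s^2\,x^TMx\qquad\text{for all }x.\tag{5}$$

**Averaging.** Run Algorithm 1 with $\tau=4\epsilon$, and let $\hat a$ be the average of the vectors $\tilde a$ over the rounds. By (5), Jensen's inequality and Lemma 5.3, the average of the errors $E$ has norm at most $\sqrt{48}\,s\sqrt\epsilon$.

In each round, $\frac1n\sum_{i\in I_{\rm good}}v_i$ differs from $\mathbb E_{I_{\rm good}}v_i$ by at most $2s\epsilon$. With (4), we obtain
$$\|\hat a-a\|\le\lambda/5+9s\sqrt\epsilon\le\lambda/4.$$
Apply Lemma 5.1. ∎

### C.5 Proof of Theorem 5.5

Let $c_i=\langle u,Z_i\rangle$ if this number has magnitude at most $s/\sqrt\epsilon$, and let $c_i=0$ otherwise. Then $\frac1n\sum_i|c_i|\le2s$. Define
$$f(w)=\frac1n\sum_{i=1}^nc_i\,\rho_i(X_i^Tw).$$
Compare $f(w)$ with $\langle u,\mathbb E_{I_{\rm good}}(g_i(w)-g_i(0))\rangle$. The outliers, the truncated good samples and the normalization each contribute at most $s\sqrt\epsilon$ to the difference. Adding the bias, there is a constant $f_0$ such that
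$$|f(w)-f_0-\langle a,w\rangle-\ell(w)|\le5s\sqrt\epsilon\qquad(w\in B_2).\tag{6}$$

**Curvature after smoothing.** For admissible $\Gamma$ with eigenpairs $(\gamma_l,e_l)$, let $W=\frac12\sum_l\sqrt{\gamma_l}\,U_le_l$. Here the $U_l$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

The density $\omega$ of $W$ is $C^1$, is supported in $B_{1/2}$, and has Fisher information matrix $4\pi^2\Gamma^{-1}$. Hence
$$\|\partial_v\omega\|_{L^1}^2\le4\pi^2\,v^T\Gamma^{-1}v.$$

We may discard dependent columns of $X_i$. Put
$$F_i=\rho_i(X_i^T\,\cdot\,)*\omega*\omega,\qquad H_i=X_i(X_i^T\Gamma X_i)^{-1}X_i^T,$$
with $H_i=0$ if $X_i=0$. The function $F_i$ depends only on $X_i^Tw$. The vector $v'=\Gamma H_iv$ satisfies $X_i^Tv'=X_i^Tv$ and $v'^T\Gamma^{-1}v'=v^TH_iv$. Placing one derivative on each factor $\omega$, we get at every point
$$|\partial_v^2F_i|=|\partial_{v'}^2F_i|\le\|\partial_{v'}\omega\|_{L^1}^2\le4\pi^2\,v^TH_iv.$$
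Consequently
$$|\partial_v^2(f*\omega*\omega)|\le4\pi^2\,v^TMv,\qquad M=\frac1n\sum_i|c_i|H_i.$$
Since $\langle H_i,\Gamma\rangle=\operatorname{rank}X_i\le k$, we have $\langle M,\Gamma\rangle\le2sk$.

**Averaging.** Run Algorithm 1 with $\tau=2sk$, and let $F$ be the average of the functions $f*\omega*\omega$ over the rounds. By Lemma 5.3, $|\partial_v^2F|\le48\pi^2sk$ everywhere, for every unit vector $v$.

For $0<t\le1$, inequality (6) gives
$$|F(tv)-F(0)-t\langle a,v\rangle|\le\lambda t/100+10s\sqrt\epsilon.$$
Taylor's theorem with $t=\epsilon^{1/4}/\sqrt k$ then yields
$$\|\nabla F(0)-a\|\le\frac\lambda{100}+\frac{10s\sqrt\epsilon}t+24\pi^2skt\le\frac\lambda{100}+250\,s\sqrt k\,\epsilon^{1/4}\le\frac\lambda8.$$

It remains to compute $\nabla F(0)$. In each round, with $W'$ an independent copy of $W$,
$$\nabla(f*\omega*\omega)(0)=-\mathbb E[f(W+W')\,\nabla\log\omega(W)].$$
The integrand has mean squared norm at most $16\pi^2s^2\operatorname{tr}\Gamma^{-1}=O(s^2d^2)$. Polynomially many draws therefore estimate $\nabla F(0)$ to within $\lambda/8$. Apply Lemma 5.1. ∎

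### C.6 Proof of Theorem 5.6

Maintain a center $w_0\in B_1$, a radius $r\le1$ with $\|w_0-w^*\|\le r$, and a $d\times d$ matrix $J$. Initially $w_0=0$, $r=1$ and $J=0$. Put $\tau=3\lambda/100$. Output $w_0$ as soon as $r<100\eta/\lambda$ or $h(w_0)=0$. Until then, repeat the following step.

Let $b=h(w_0)$. Choose a unit vector $x$ with $Jx=\mu b$ for some scalar $\mu$. This is possible because $p=d$, so the requirement consists of only $d-1$ homogeneous linear equations. Query
$$y=\big(h(w_0+rx)-b\big)/r.$$
By (2), we have $\|y-Ax\|\le\tau$ and $\|b-A(w_0-w^*)\|\le0.02\lambda r$.

*Case 1: $\|Jx-y\|>3\tau$.* Replace $J$ by $J+(y-Jx)x^T$. This decreases $\|J-A\|_F^2$ by
$$\|(J-A)x\|^2-\|y-Ax\|^2\ge3\tau^2.$$
Initially $\|J-A\|_F^2\le ds^2$, so this case occurs $O(ds^2/\lambda^2)$ times in total.

*Case 2: $\|Jx-y\|\le3\tau$.* Then $\|Ax-\mu b\|\le0.12\lambda$, which forces $\mu\ne0$. Put $w_1=w_0-x/\mu$. We have
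$$A(w_1-w^*)=\big(A(w_0-w^*)-b\big)+(b-Ax/\mu),$$
so $\|w_1-w^*\|\le0.02r+0.12/|\mu|$. Also $1/|\mu|=\|w_1-w_0\|\le r+\|w_1-w^*\|$. Together these give $\|w_1-w^*\|\le r/2$.

Move the center to the projection of $w_1$ onto $B_1$, and halve $r$. This case occurs $O(\log(1/\epsilon))$ times. ∎

## D Omitted proofs from Section 6

### D.1 Proof of Corollary 6.1

For the analysis, replace $Z$ by $0$ whenever $\|Z\|^2>s^2p/\epsilon$. This event has probability at most $\epsilon$. The residual is bounded by $1$, so by Cauchy–Schwarz the replacement changes $m$ by at most $s\sqrt\epsilon$.

With probability at least $0.9$, the following three statements hold.

- At most $2\epsilon n$ samples are truncated, by the Chernoff bound.
- The truncated instruments have empirical second moment at most $2s^2I_p$, by the matrix Chernoff bound.
- The empirical mean of the truncated moments is uniformly within $s\sqrt\epsilon$ of its expectation.

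For the last statement, the $j$-th coordinates of the moments form a VC-subgraph class of index $O(d)$ with envelope $|Z_j|$. The expected squared uniform deviation of such a class is at most $Cd\,\mathbb EZ_j^2/n$ [VW96, Theorems 2.6.7 and 2.14.1]. Sum over $j$ and apply Markov's inequality.

Let $I_{\rm good}$ consist of the samples that are neither truncated nor corrupted. By the deletion bound of Section 3, Assumption 3.1 holds with parameters $3\epsilon$ and $2s$, and $\mathbb E_{I_{\rm good}}Z_iZ_i^T\preceq4s^2I_p$. Every sample, corrupted or not, has the form required by Theorem 5.5 with $k=1$. ∎

### D.2 Proof of Theorem 6.2

Fix $\epsilon$ and $r$. Put $\delta=1/20$, so that $\lambda=\delta/4$ and $\delta^3=\lambda/100$. Let $K$ be a large integer, chosen in terms of $\epsilon$ and $r$ only, and put $k=K^{r+1}$. Through the end of part 1, $o(1)$ refers to $K\to\infty$ and is uniform in $d$, $\theta$ and $w\in B_2$.

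**A perturbation with vanishing moments.** Let $\varphi$ be the standard normal density. There is a unique polynomial $q$ of degree at most $r$ such that
$$\nu(x)=\varphi(x-K)-q(x)\mathbf 1[|x|\le1]\qquad\text{satisfies}\qquad\int x^j\nu(x)\,dx=0\quad(0\le j\le r).\tag{7}$$
Indeed, (7) is a linear system whose matrix is the Gram matrix of the monomials on $[-1,1]$. Its right-hand side is $O_r(K^r)$, so $\sup_{[-1,1]}|q|=O_r(K^r)$.

For large $K$ and every $\mu\in[0,14]$, the function $\varphi+\frac\mu k\nu$ is therefore a probability density, and
$$\varphi+\tfrac\mu k\nu\le2\varphi+\tfrac{14}k\varphi(\cdot-K).\tag{8}$$

**The response to the perturbation.** Let the offset $O$ be uniform on $[-3K,3K]$. Let $\mathcal E=\{|O|\ge\epsilon K\}$, which has probability $1-\epsilon/3$. Let $N\sim N(0,I_d)$ be independent of $O$, and let $N^\perp$ be its projection onto $\theta^\perp$. Define
$$D_w(X)=G(X^Tw+O)-G(O),$$
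$$H(w)=\mathbb E\,D_w(K\theta+N)-\int_{-1}^1q(x)\,\mathbb E\big[\mathbf 1_{\mathcal E}\,D_w(x\theta+N^\perp)\big]dx.$$
We will use the elementary bounds
$$|D_w(X)|\le e^{|X^Tw|-|O|},\qquad G'(X^Tw+O)\le e^{|X^Tw|-|O|}.\tag{9}$$
We claim that
$$\|\nabla H(w)-\theta/6\|=o(1).\tag{10}$$

For the first term of $H$, put $X=K\theta+N$ and $\Phi=G(X^Tw+3K)-G(X^Tw-3K)\in[0,1]$. Integrating over $O$ shows that the gradient of this term is
$$\frac{\mathbb E[X\Phi]}{6K}=\frac\theta6\,\mathbb E\Phi+\frac{\mathbb E[N\Phi]}{6K}.$$
Here $\|\mathbb E[N\Phi]\|\le1$. Also $\mathbb E\Phi=1-o(1)$, because $|X^Tw|\le2K+|N^Tw|$.

By (9), the derivative of the second term of $H$ in any unit direction is $O_r(K^re^{-\epsilon K})=o(1)$. This proves (10).

Since $H(0)=0$, the number $H_1=H(\theta)$ equals $1/6+o(1)$. It depends on neither $d$ nor $\theta$.

**The model.** Let $Z=(V,S)$, where $V\sim N(0,I_d)$, $S$ is a uniform sign, and $V,S,O$ are independent. Define
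$$\mu(Z)=\frac{2+\delta S/4-G(\delta V^T\theta)}{H_1}.$$
For large $K$, this lies in $[0,14]$.

Member $0$ has covariate $X_0=\delta V$ and offset $0$. Members $1,\dots,k$ have offset $O$. Given $(Z,O)$, their covariates are independent, with the following law.

- On $\mathcal E$, the coordinate $\theta^TX_j$ has density $\varphi+\frac{\mu(Z)}k\nu$. The component of $X_j$ in $\theta^\perp$ is an independent standard Gaussian.
- Off $\mathcal E$, we draw $X_j\sim N(K\theta,I_d)$ with probability $\mu(Z)/k$, and set $X_j=0$ otherwise.

The outcome is $Y=kG(O)+2+\delta S/4$. The residual is then
$$R(w)=G(\delta V^Tw)-2-\delta S/4+\sum_{j=1}^kD_w(X_j).$$

**Part 1.** Clearly $\mathbb EZZ^T=I_p$. The symmetry $(N,O)\mapsto(-N,-O)$ shows that $\mathbb E[\mathbf 1_{\mathcal E}D_w(N)]=0$. Since also $D_w(0)=0$,
$$\mathbb E[R(w)\mid Z]=G(\delta V^Tw)-2-\delta S/4+\mu(Z)H(w).$$
This vanishes at $w=\theta$ by the choice of $\mu$. So the model is valid, with $w^*=\theta$ and $\xi=-R(\theta)$.

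Multiplying by $Z$, averaging and differentiating gives
$$\nabla m(w)=\binom{\delta\,\mathbb E[VV^TG'(\delta V^Tw)]}{0}+\mathbb E[Z\mu(Z)]\,\nabla H(w)^T.$$
We have $0\le\frac14-G'(x)\le x^2/16$, and $\mathbb E(V^Tv)^2(V^Tw)^2\le12$ for unit $v$. So the first term is within $\frac34\delta^3$ of $\lambda\binom{I_d}0$.

By Gaussian integration by parts,
$$H_1\,\mathbb E[Z\mu(Z)]=\binom{-\delta\,\mathbb E[G'(\delta V^T\theta)]\,\theta}{\delta/4},$$
which is within $\delta^3/16$ of $\lambda b_\theta$. Together with (10), this gives
$$\|\nabla m(w)-\lambda A_\theta\|\le\tfrac{13}{16}\delta^3+o(1)\le\lambda/100.$$

Next, condition on $(Z,O)$. Off $\mathcal E$, we have $\mathbb E|D_w(X_j)|\le14/k$. On $\mathcal E$, the bounds (8) and (9) give, for large $K$,
$$\mathbb E|D_w(X_j)|\le4e^2e^{-\epsilon K}+14/k\le15/k.$$
The variables $D_w(X_j)$ are conditionally independent and bounded by $1$. Their sum therefore has conditional second moment at most $15+15^2<16^2$. The remaining terms of $R(w)$ sum to at most $3$ in magnitude. Hence $\mathbb E[R(w)^2\mid Z]\le400$.

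From now on $K$ is fixed and $d\to\infty$.

**Part 2.** Since $|R(w)|\le k+3$, each variable $\langle u,g(w)\rangle$ is sub-Gaussian with a constant depending only on $k$. With probability tending to one, all sampled instruments and covariates have norm at most $d$. The sampled moments are then bounded and Lipschitz, with constants polynomial in $d$.

Apply Bernstein's inequality on nets for $u$ and $w$ of inverse-polynomial mesh. These nets have $\exp(O(d\log d))$ points. It follows that the empirical first and second moments of $\langle u,g(w)\rangle$ deviate uniformly by
$$O_k\big(\sqrt{d\log d/n}\big)=o(d^{-1/2}).$$
With part 1, this proves the claim.

**Part 3.** Define a reference distribution $P_0$ as follows. Draw $O$ conditioned on $\mathcal E$. Independently draw the sign $S$ and standard Gaussian vectors $V,X_1,\dots,X_k$. Define $X_0$ and $Y$ by the formulas above, which do not involve $\theta$.

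The density of $P_\theta(\cdot\mid\mathcal E)$ with respect to $P_0$ is
$$L_\theta=\prod_{j=1}^k\Big(1+\frac{\mu(Z)}k\cdot\frac{\nu}{\varphi}(\theta^TX_j)\Big).$$
For fixed $S$, this is a function of the standard Gaussian vector
$$U_\theta=(\theta^TV,\theta^TX_1,\dots,\theta^TX_k),$$
and that function depends on neither $d$ nor $\theta$. It is square-integrable, because $\mu$ is bounded and $\int\nu^2/\varphi<\infty$. Thus $\chi=\mathbb E_{P_0}(L_\theta-1)^2$ is a finite constant depending only on $\epsilon$ and $r$.

By (7), for each $S$ the function $L_\theta-1$ is orthogonal to all polynomials in $U_\theta$ of degree at most $r$. The vectors $U_\theta$ and $U_{\theta'}$ are jointly Gaussian with cross-covariance $\langle\theta,\theta'\rangle I_{k+1}$. Expanding in Hermite polynomials gives
$$\big|\mathbb E_{P_0}(L_\theta-1)(L_{\theta'}-1)\big|\le\chi\,|\langle\theta,\theta'\rangle|^{r+1}.$$

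By the spherical cap bound, there is a set $\Theta$ of $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors whose pairwise inner products have magnitude at most $d^{-1/4}$. Let $\tau=d^{-r/8}$. For large $d$, we have $\chi d^{-(r+1)/4}\le\tau^2/2$.

Fix a query $\phi$. Suppose that $J$ elements $\theta\in\Theta$ have $|\mathbb E_{P_0}[\phi(L_\theta-1)]|>\tau$. Summing over them with the appropriate signs and applying Cauchy–Schwarz,
$$J^2\tau^2\le\mathbb E_{P_0}\Big(\sum\pm(L_\theta-1)\Big)^2\le J\chi+J^2\tau^2/2.$$
Hence $J\le2\chi d^{r/4}$.

Let the oracle answer $\mathbb E_{P_0}\phi$ whenever this answer is within tolerance. Fix the algorithm's random bits, and consider the $Q$ queries that it makes when it always receives these answers. For all but $2Q\chi d^{r/4}$ elements of $\Theta$, this is the actual run.

Elements of $\Theta$ are more than $1$ apart, so the output of this run is within $1/2$ of at most one of them. For uniformly random $\theta\in\Theta$, the success probability is therefore at most
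$$\frac{2Q\chi d^{r/4}+1}{|\Theta|}.$$
Success with probability $2/3$ requires $Q\ge\exp(\Omega(\sqrt d))$. ∎
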